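# Beyond the Square-Root Barrier: Sharp Degree Thresholds for Chebyshev Grids Moved onto Cartesian and Random Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LoCCA method compresses a kernel matrix through the $l$ data points nearest to each node of a $p^d$ Chebyshev grid. With $n$ data points per direction, the selected points begin to coincide when $p$ exceeds order $\sqrt n$, and perturbation theory stops. We ask up to which degree they still control polynomials *on the point cloud*. On Cartesian grids, uniformly in $n$, the threshold is asymptotically $2p/\pi$ for one neighbor, and $p$ for a number of neighbors depending only on $d$. For uniform random clouds, with $l$ a large multiple of $\log p$ and selection radius $o(1/p)$, it is $\min\{p,(pn^{d-1})^{1/(2d-1)}\}$ up to explicit logarithms. Measuring distance in arccosine coordinates restores a degree proportional to $p$ for uniform random clouds of every size. We deduce error bounds for cross approximation with maximal-volume pivots.

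**MSC Classification:** 41A10, 41A17, 65D05, 65F55.

## 1 Introduction

Let $\mathcal K$ be a kernel, and let $X,Y$ be finite point clouds in two boxes of $\mathbb R^d$. Fast solvers replace the matrix $\mathcal K(X,Y)$ by a skeleton
$$\widehat{\mathcal K}(X,Y)=\mathcal K(X,J)\,\mathcal K(I,J)^{-1}\mathcal K(I,Y).$$
Cambier and Darve [2] choose $I,J$ from Chebyshev grids. The LoCCA method of Singh, Dutta and Ambikasaran [1] first replaces each Chebyshev node by its $l$ nearest data points and discards repetitions. It then chooses the skeleton from the resulting set $\mathcal N$.

The analysis in [1] treats $\mathcal N$ as a tensor grid displaced by $O(p^{-2})$. For a cloud of spacing $1/n$, this is guaranteed only when $p\lesssim\sqrt n$. The algorithm itself runs for every $p$, and its output has to be accurate only at the data points.

**Earlier Works:** Ehlich and Zeller [3] showed that $p$ exact Chebyshev nodes control polynomials of degree $\kappa p$ on the interval, for every $\kappa<1$. Small perturbations of Chebyshev nodes are studied in [1, 4, 5]. Rounding the nodes to $n$ equispaced points gives the mock-Chebyshev points [6, 7], which are used with $p\lesssim\sqrt n$. On the interval this restriction cannot be removed. By Coppersmith and Rivlin [8], a polynomial of degree $k\gg\sqrt n$ bounded by $1$ on the entire grid can reach $e^{ck^2/n}$ between grid points. See [9] for other point distributions.

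The closest earlier result is Rakhmanov's theorem [10] that such a polynomial stays bounded inside $|x|<\sqrt{1-k^2/n^2}$; see also [11]. It assumes a bound at all $n$ points. Small norming subsets of general compact sets can be built from Fekete points [12], but that construction says nothing about a prescribed geometric rule. This leaves the following question.

> When the Chebyshev grid is so fine that its displaced nodes merge, up to which degree do the selected points control a polynomial on the rest of the cloud?

**Our Contribution:** We answer this for the two kinds of clouds in the main experiments of [1]: Cartesian grids and uniform random samples. Near the boundary the algorithm selects every data point, so nothing needs to be recovered there. The thresholds come from comparing this fully selected region with the region where polynomials can escape between samples. We use Rakhmanov's constrained equilibrium method [10], mixtures of arcsine measures as in [13], and fast decreasing polynomials in the sense of [14].

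**Highlights of the Article:**

- On Cartesian grids, one neighbor per node controls degree $\kappa p$ for every $\kappa<2/\pi$, all large $p$ and **all** $n$. For $2/\pi<\kappa<1$ and $\sqrt n\ll p\ll n$, we find the exact exponential rate of failure. Boundedly many neighbors, two if $d=1$, recover the full range $\kappa<1$ (Theorem 4.1).
- For uniform random clouds, with $l\gtrsim\log p$ and selection radius $o(1/p)$, we determine the threshold up to constant factors. For $d\ge2$ it can be much smaller than $p$ (Theorem 4.6).
- Selection in arccosine coordinates with $l\gtrsim\log p$ controls degree $cp$ with high probability, whatever the size of the random cloud. This fails for $l=o(\log p)$ (Theorem 4.7).
- For cross approximation with maximal-volume pivots and tolerance $\varepsilon$, the choice $p=O(\log(1/\varepsilon))$ suffices for analytic kernels on Cartesian grids of any size. For the kernel $1/\|x-y\|_2$ on diagonally adjacent grids, $p=O(\sqrt{n\log(n/\varepsilon)})$ suffices (Theorem 4.9).

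**Outline of the Article:** Section 2 gives notation and two lemmas, and Section 3 the algorithms. Section 4 contains the theorems and proofs, and Section 5 concludes. Two computations are deferred to the appendix. No numerical experiments are reported.

## 2 Preliminaries

| Notation | Description |
|---|---|
| $\Omega$ | The cube $[-1,1]^d$ |
| $X$, $N$, $\mathcal N$ | A cloud in $\Omega$, its size, and the selected subset |
| $G_n$, $h$ | The $n\ge2$ equispaced points from $-1$ to $1$, and $h=2/(n-1)$ |
| $\xi_j$ | The nodes $\cos((2j-1)\pi/2p)$, $1\le j\le p$, where $p\ge2$ |
| $\theta(t)$, $\sigma(t)$ | $\arccos t$ and $\sqrt{1-t^2}$ |
| $\mathbb Q_k$ | Real polynomials of degree at most $k$ in each variable |
| $\Vert f\Vert_S$ | The supremum norm on $S$ |

The maps $\theta$ and $\cos$ act coordinatewise on vectors. Implied constants depend only on $d$ and on parameters declared fixed. They never depend on $n,N,p,k,l$.

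### 2.1 Basic Definitions

The *norming constant* $\Gamma_k\in[1,\infty]$ is the least $\Gamma$ such that
$$\|q\|_X\le\Gamma\|q\|_{\mathcal N}\qquad\text{for all }q\in\mathbb Q_k .$$
If it is finite, the Hahn–Banach theorem gives, for each $x\in X$, a functional
$$L_xf=\sum_{s\in\mathcal N}c_sf(s),\qquad \|L_x\|:=\sum|c_s|\le\Gamma_k,\qquad L_xq=q(x)\ \ (q\in\mathbb Q_k).\tag{2.1}$$
The *Chebyshev cells* are the images under $\cos$ of the $p^d$ cubes of side $\pi/p$ that tile $[0,\pi]^d$. The centers of these cubes map to the nodes.

### 2.2 Polynomial Inequalities and Localization

We use three standard facts. First, for $\theta,\theta'\in[0,\pi]$,
$$|\cos\theta-\cos\theta'|\asymp|\theta-\theta'|\,(\sin\theta+|\theta-\theta'|),\tag{2.2}$$
where the upper bound holds with constant $1$.

Second, if $Q\in\mathbb Q_{2D}$ attains its maximum modulus on $\Omega$ at $x^*$, Bernstein's inequality gives
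$$\|Q\|_\Omega\le2|Q(z)|\qquad\text{whenever }\|\theta(z)-\theta(x^*)\|_\infty\le1/(4dD).\tag{2.3}$$

Third, Chebyshev's growth bound and $T_k((1-b^2)^{-1/2})\le e^{k\operatorname{artanh}b}$ give, for univariate $q$ of degree at most $k$,
$$\|q\|_{[-1,1]}\le e^{2kb}\,\|q\|_{\{\sigma\ge b\}}\qquad(0<b\le1/2).\tag{2.4}$$

The following lemma is proved in the appendix.

**Lemma 2.1.** *Let $t_0=\cos\theta_0$, let $0<a\le1$, and let $D,\alpha$ be positive integers. There are polynomials $w,\phi$ of degree at most $D$, with values in $[0,2]$ on $[-1,1]$ and $w(t_0)=\phi(t_0)=1$, such that for $\theta\in[0,\pi]$,*
$$w(\cos\theta)\le8e^{-Da}\ \text{ if }|\theta-\theta_0|\ge a,\qquad \phi(\cos\theta)\le C_\alpha(1+D|\theta-\theta_0|)^{-\alpha}.$$

We call $w$ a *window* of width $a$ and $\phi$ a *peak* of order $\alpha$.

**Lemma 2.2.** *Let $0<b\le1/2$, $Db\ge9$ and $k\le D/8$, and fix a coordinate $i$. Let $Z\subset\Omega$. Suppose every $x\in\Omega$ with $\sigma(x_i)\ge b/2$ has some $z\in Z$ with $\|\theta(z)-\theta(x)\|_\infty\le1/(4dD)$. Then*
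$$\|q\|_{\{\sigma(x_i)\ge b\}}\le4\|q\|_Z\qquad(q\in\mathbb Q_k).$$

*Proof.* Normalize the left side to be $1=|q(x^0)|$, where $\sigma(x_i^0)\ge b$. Put $Q(x)=q(x)w(x_i)$, with $w$ the window of degree $D$ and width $b/2$ at $x_i^0$. Where $\sigma(x_i)<b/2$, (2.4) gives
$$|Q|\le8e^{2kb-Db/2}\le8e^{-9/4}<1.$$
So the maximum of $|Q|$ is attained where $\sigma(x_i)\ge b/2$. By (2.3), $1\le2\|Q\|_Z\le4\|q\|_Z$. ∎

## 3 The Algorithm

### 3.1 Node Selection

**Algorithm 1.** Given $X,p,l$ and a metric, find the $l$ points of $X$ nearest to each node of $\{\xi_1,\dots,\xi_p\}^d$, and return their union $\mathcal N$. If $N\le l$, return $X$.

The *Euclidean rule* uses $\|x-y\|_2$ and is the LoC-NS procedure of [1]. The *angular rule* uses $\|\theta(x)-\theta(y)\|_2$, which is equivalent to Dubiner's metric on the cube [15]. On a Cartesian grid with $l=1$, ties are broken by a fixed rule in each coordinate. In all other cases they may be broken arbitrarily.

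### 3.2 Cross Approximation

In [1], rows and columns are chosen by two separate QR factorizations. We analyze instead the maximal-volume rule of Schork and Gondzio [16].

**Algorithm 2.** Let selected sets $\mathcal N_X,\mathcal N_Y$ and a tolerance $\varepsilon$ be given. For $I\subset\mathcal N_X$ and $J\subset\mathcal N_Y$ of equal size $r$, put $W(I,J)=\varepsilon^{-r}|\det\mathcal K(I,J)|$.

1. Start from $I=J=\emptyset$, where $W=1$.
2. While possible, strictly increase $W$ by exchanging one row or one column, adding a row and a column, or deleting a row and a column.
3. Return the skeleton $\widehat{\mathcal K}$.

The procedure terminates because there are finitely many pairs $(I,J)$.

## 4 Theoretical Analysis

### 4.1 Cartesian Grids

For $2/\pi<\kappa<1$, define $u>0$ and $\Psi(\kappa)>0$ by
$$\frac{\pi\kappa}2=e^{-u}+\arctan(\sinh u),\qquad \Psi(\kappa)=\frac{1-e^{-2u}-2u+4\log\cosh u}{\pi^2}.$$

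**Theorem 4.1.** *Let $X=G_n^d$, and use the Euclidean rule.*

*(a) Let $l=1$ and fix $0<\kappa<2/\pi$. There are $C,p_0$, depending only on $\kappa$, such that $\Gamma_k\le C^d$ for all $n\ge2$, $p\ge p_0$ and $k\le\kappa p$.*

*(b) Let $l=1$. If $p^2/n\to\infty$, $p/n\to0$ and $k/p\to\kappa\in(2/\pi,1)$, then*
$$\log\Gamma_k\sim d\,\Psi(\kappa)\,\frac{p^2}{n}.$$

*(c) If $d=1$ and $l\ge2$, or if $l\ge(2\sqrt d+1)^d$, the conclusion of (a) holds for every $0<\kappa<1$.*

The range in (c) is optimal. For fixed $p$ and $l$, the polynomial $T_p(x_1)$ shows that $\Gamma_p\to\infty$ as $n\to\infty$.

Before the proof we establish three univariate lemmas. For $l=1,2$, let $\mathcal N_l\subset G_n$ be the selected set. Put
$$\sigma_0=\frac{ph}\pi,\qquad d\nu_l=\frac1h\min\Big\{1,\frac{l\sigma_0}{\sigma(t)}\Big\}dt,\qquad \varrho(t)=h+\frac{\sigma(t)}p+\frac1{p^2}.$$
Since $|\sigma(x)-\sigma(y)|\le\sqrt{2|x-y|}$, we have
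$$\varrho(y)\le2\varrho(x)+|x-y|.\tag{4.1}$$
A set is *$B$-separated* if $|s-s'|\ge\varrho(s)/B$ for any two distinct members $s,s'$.

**Lemma 4.2 (Structure of the selected set).** *Let $l\in\{1,2\}$.*

*(i) If $x\in G_n\setminus\mathcal N_l$, then either $\sigma(x)\ge l\sigma_0$, or $x=\pm1$ and $p^2h\le\pi^2/4$.*

*(ii) $\#(\mathcal N_l\cap J)=\nu_l(J)+O(1)$ for every interval $J\subset[-1,1]$.*

*(iii) $\mathcal N_1$ is $B$-separated for an absolute constant $B$.*

*Proof.* (i) The interval $(x-lh/2,x+lh/2)$ contains no node. If $x\ne\pm1$, its angular length is therefore at most $\pi/p$. By convexity of $1/\sigma$, that length is at least $lh/\sigma(x)$. If $x=\pm1$, then $h/2\le1-\xi_1\le\pi^2/(8p^2)$.

(ii) Split $J$ at the points where $\sigma=l\sigma_0$. Where $\sigma<l\sigma_0$, all interior grid points are selected. Where $\sigma\ge l\sigma_0$, consecutive nodes are more than $lh$ apart. Each selects $l$ points within distance $lh/2$, so their selections are disjoint. An interval contains $\int p\,dt/(\pi\sigma)+O(1)$ nodes, and its ends affect the count of selected points by $O(1)$.

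(iii) If $s\ne s'$ are selected by $\xi,\xi'$, then (2.2) and (4.1) give
$$|s-s'|\ge\max\{h,|\xi-\xi'|-h\}\gtrsim\varrho(\xi)\gtrsim\varrho(s).\qquad∎$$

In the next two lemmas $B\ge1$ is fixed, and $\mu$ is a positive measure on $[-1,1]$ with density at most $B\min\{1/h,p/\sigma\}$. Let $V(x)$ be the potential $\int\log|x-t|\,d\mu(t)$ minus its minimum on $[-1,1]$, so that $V\ge0$.

The *discrepancy* of a finite set $S$ is the supremum of $|\#(S\cap J)-\mu(J)|$ over intervals $J$. Write
$$\Pi_S(x)=\prod_{s\in S}(x-s),\qquad \Delta(x,y)=p|\theta(x)-\theta(y)|.$$

By (2.2), for $0<v\le\varrho(x)$,
$$\mu([x-v,x+v])\lesssim\min\{v/h,\ pv/\sigma(x),\ p\sqrt v\}\lesssim\sqrt{v/\varrho(x)}.\tag{4.2}$$
The last step holds because one of the three terms of $\varrho(x)$ is at least $\varrho(x)/3$.

**Lemma 4.3 (Comparison of node polynomials).** *Let $S\subset[-1,1]$ have discrepancy at most $B$. Let $x,y\in[-1,1]$ be at distances at least $\varrho(x)/B$ and $\varrho(y)/B$ from $S$. Then*
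$$\Big|\log\frac{|\Pi_S(x)|}{|\Pi_S(y)|}-V(x)+V(y)\Big|\le C_B\log(2+\Delta(x,y)).$$

*Proof.* Put $m_x(t)=\max\{|x-t|,\varrho(x)/B\}$ and $F=\log(m_x/m_y)$. Then $\sum_SF=\log|\Pi_S(x)/\Pi_S(y)|$. By (4.2),
$$\int\log\frac{m_x(t)}{|x-t|}\,d\mu(t)=\int_0^{\varrho(x)/B}\mu([x-v,x+v])\frac{dv}v=O(1).$$
The same holds for $y$, so $\int F\,d\mu=V(x)-V(y)+O(1)$.

By (2.2), $|x-y|\le(1+\Delta)^2\varrho(x)$. With (4.1), this gives $m_y\lesssim(1+\Delta)^2m_x$. By symmetry, $|F|\lesssim\log(2+\Delta)$.

On each of at most five intervals, $e^F$ is a ratio of affine functions and hence monotone. So the total variation of $F$ is also $O(\log(2+\Delta))$. Integration by parts bounds $|\sum_SF-\int F\,d\mu|$ by $B(\sup|F|+\operatorname{Var}F)$. ∎

**Lemma 4.4 (Recovery from a dominating set).** *Let $Z\subset[-1,1]$ be $B$-separated, with $\#(Z\cap J)\ge\mu(J)-B$ for every interval $J$.*

*(i) $Z$ has a subset of discrepancy at most $B+1$.*

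*(ii) Fix $\eta>0$. If $p\ge p_0(B,\eta)$ and $\mu([-1,1])\ge k+\eta p$, then $|q(x)|\lesssim e^{V(x)}\|q\|_Z$ for all $x\in[-1,1]$ and all $q$ of degree at most $k$.*

*Proof.* (i) Scan $Z$ from left to right. Keep $z$ if fewer than $\mu([-1,z])$ points have been kept so far. The number kept in $[-1,t]$ is at most $\mu([-1,t])+1$. It is at least $\mu([-1,t])-B$: apply the hypothesis to $(z,t]$, where $z$ is the last rejected point in $[-1,t]$, or to $[-1,t]$ if there is none.

(ii) From this subset delete the points within $\varrho(x)$ of $x$. By (4.2) there are $O(1)$ of them. The remaining set $S$ has bounded discrepancy. For large $p$ it has more than $k+D$ points, where $D=\lfloor\eta p/2\rfloor$.

Let $\phi$ be a peak at $x$ of degree $D$ and order $\alpha$. Lagrange interpolation of $q\phi$ gives
$$q(x)=\sum_{s\in S}q(s)\,\phi(s)\,\frac{\Pi_{S\setminus\{s\}}(x)}{\Pi_{S\setminus\{s\}}(s)}.$$
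By Lemma 4.3 and $V(s)\ge0$, each quotient has modulus at most $e^{V(x)}(2+\Delta(x,s))^{C}$, with $C$ depending only on $B$. Choose $\alpha\ge C+2$. An angular interval of length $1/p$ has $\mu$-mass at most $B$, so it contains $O(1)$ points of $S$. Hence
$$|q(x)|\lesssim e^{V(x)}\|q\|_Z\sum_{j\ge1}j^{-2}.\qquad∎$$

We now construct the measures. For $0\le b<1$, let $\omega_b$ be the arcsine probability measure on $\{\sigma\ge b\}$, with density $1/(\pi\sqrt{\sigma^2-b^2})$. Its potential is constant on that interval. Where $\sigma(x)<b$, the potential exceeds this constant by the Green function
$$\operatorname{artanh}\big(\sqrt{b^2-\sigma(x)^2}\,/\,|x|\big).\tag{4.3}$$

Put $\gamma(v)=1$ for $v\le1$, and $\gamma(v)=1-\sqrt{1-v^{-2}}$ for $v\ge1$. For $\beta\sigma_0<1$, define
$$\bar\mu_\beta=\frac{2p}\pi\int_0^\beta\omega_{v\sigma_0}\,dv,\qquad \mu_\beta=\frac{2p}\pi\int_0^\beta\gamma(v)\,\omega_{v\sigma_0}\,dv.$$
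The first is Rakhmanov's constrained equilibrium measure for the full grid. The second is adapted to the constraint $\nu_1$. For both, $V$ is a nonincreasing function of $\sigma(x)$ and vanishes where $\sigma(x)\ge\beta\sigma_0$.

With $z=\sigma(x)/\sigma_0$, their densities are
$$\frac2{\pi h}\arcsin\min\{1,\beta/z\}\qquad\text{and}\qquad\frac2{\pi h}\int_0^{\min\{\beta,z\}}\frac{\gamma(v)\,dv}{\sqrt{z^2-v^2}}.\tag{4.4}$$
Identity (A.1) of the appendix then gives
$$\mu_\beta\le\nu_1,\qquad\text{with equality on }\{\sigma\le\beta\sigma_0\}.\tag{4.5}$$

**Proof of Theorem 4.1.** For $l=1$ we have $\mathcal N=\mathcal N_1^d$. Its norming constant is the $d$-th power of the univariate one. The upper bound follows one variable at a time, and the lower bound follows by taking products.

In (c), a ball of radius $\sqrt d\,h$ contains at most $(2\sqrt d+1)^d$ grid points. So each node selects all vertices of a grid cube containing it, and $\mathcal N\supset\mathcal N_2^d$. It therefore suffices to treat $d=1$ with $l=1,2$.

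*Parts (a) and (c).* If $l\sigma_0>1$, Lemma 4.2(i) gives $\mathcal N_l=G_n$. Otherwise fix $\beta>\pi\kappa/2$, with $\beta<1$ if $l=1$ and $\beta<\pi/2$ if $l=2$. Take $\mu=\bar\mu_\beta$, which has mass $2\beta p/\pi$. By (4.4) and $\arcsin t\le\pi t/2$, we have $\mu\le\nu_l$.

For $l=1$, Lemma 4.2 shows that $Z=\mathcal N_1$ satisfies the hypotheses of Lemma 4.4.

For $l=2$, we must thin the set to make it separated. Since $2\beta/\pi<1$, (4.4) gives an $L=L(\beta)$ with $\mu\le\nu_1$ on $\{\sigma\ge L\sigma_0\}$. Put
$$Z=(\mathcal N_2\cap\{\sigma<L\sigma_0\})\cup(\mathcal N_1\cap\{\sigma\ge L\sigma_0\})\subset\mathcal N_2.$$
The counting hypothesis follows from Lemma 4.2(ii). A point $s$ of the first part lies within $h$ of a node $\xi$, so
$$1/p\le\sigma(\xi)\le Lph+\sqrt{2h}.$$
This forces $p^{-2}\lesssim h$, and hence $\varrho(s)\lesssim h$. Separation of $Z$ now follows from Lemma 4.2(iii) and (4.1).

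In both cases $|q(x)|\lesssim e^{V(x)}\|q\|_{\mathcal N_l}$. Let $x$ be an unselected grid point. By Lemma 4.2(i), either $\sigma(x)\ge l\sigma_0>\beta\sigma_0$, so that $V(x)=0$, or $\sigma_0\le\pi/(4p)$. In the second case (4.3) gives $V(x)\lesssim p\sigma_0\lesssim1$. This proves (a) and (c).

*Part (b).* Put $\beta_*=\cosh u$. By (A.2), $\mu_{\beta_*}$ has mass $\kappa p$. Take $\mu=\mu_\beta$ with $\beta$ fixed. Since $\sigma_0\to0$, (4.3) gives, for $\sigma(x)=z\sigma_0$ with fixed $z<\beta$,
$$V(x)\sim\frac{4p^2}{\pi^2n}\int_z^\beta\gamma(v)\sqrt{v^2-z^2}\,dv.\tag{4.6}$$
By (A.2), the right side equals $\Psi(\kappa)p^2/n$ when $z=1$ and $\beta=\beta_*$.

For the upper bound take $\beta>\beta_*$. By (4.5), Lemma 4.4 applies to $Z=\mathcal N_1$. Since $p^2h\to\infty$, every unselected grid point has $\sigma\ge\sigma_0$. Apply (4.6) with $z=1$, and then let $\beta\downarrow\beta_*$.

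For the lower bound fix $1<z<\beta<\beta_*$. By Lemma 4.2(ii), the number of unselected grid points with $\sigma_0\le\sigma\le z\sigma_0$ is
$$\frac1h\int_{\sigma_0\le\sigma\le z\sigma_0}\Big(1-\frac{\sigma_0}{\sigma}\Big)dt+O(1)\ \ge\ c_z\,p^2h-O(1).$$
This tends to infinity. Let $x$ be such a point. It satisfies $\varrho(x)\lesssim h\le\operatorname{dist}(x,\mathcal N_1)$.

Build $S\subset\mathcal N_1$ in two parts. Keep every selected point with $\sigma<\beta\sigma_0$. On $\{\sigma\ge\beta\sigma_0\}$, apply Lemma 4.4(i) to the restrictions of $\mathcal N_1$ and $\mu$. By (4.5) and Lemma 4.2(ii), $S$ has bounded discrepancy. In particular $k-\#S\gtrsim p$.

Let $q=\Pi_S\phi$, where $\phi$ is a peak at $x$ of degree $k-\#S$ and sufficiently large fixed order. Then $q$ vanishes on $S$. At $y\in\mathcal N_1\setminus S$ we have $V(y)=0$, so Lemmas 4.2(iii) and 4.3 give
$$\frac{|q(y)|}{|q(x)|}\le e^{-V(x)}(2+\Delta(x,y))^C\phi(y)\lesssim e^{-V(x)}.$$
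Thus $\Gamma_k\gtrsim e^{V(x)}$. Use (4.6) and the monotonicity of $V$, and then let $z\downarrow1$ and $\beta\uparrow\beta_*$. ∎

**Remark 4.5.** For $d\ge2$, no such theorem follows from the fill distance alone. Let $l$ be fixed and $\sqrt n\ll k\le p\ll n$. Add one point to $G_n^d$. Take its first coordinate to maximize the Coppersmith–Rivlin polynomial [8], and its second at distance $\gtrsim1/p$ from every $\xi_j$. The Euclidean rule misses this point, so $\Gamma_k\ge e^{ck^2/n}$.

### 4.2 Random Clouds and the Euclidean Rule

In this subsection and the next, $X$ consists of $N$ independent uniform points of $\Omega$. We use the standard bounds for a binomial variable $U$ with mean $m$:
$$\mathbb P(U=0)\le e^{-m},\qquad \mathbb P(U\ge l)\le2^{-l}\ \text{ if }m\le l/6,\qquad \mathbb P(U<l)\le e^{-l}\ \text{ if }m\ge8l.\tag{4.7}$$
Define the selection radius and the critical degree by
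$$\delta=(l/N)^{1/d},\qquad k_*=\min\Big\{p,\ \Big(\frac{Np\delta}{\log p}\Big)^{1/(2d-1)}\Big\}.$$

**Theorem 4.6.** *There are $A,c>0$, depending only on $d$, such that the following holds for the Euclidean rule when $l\ge A\log p$ and $p\delta\le1$.*

*(a) With probability at least $1-1/p$, $\Gamma_k\le4$ for all $k\le ck_*$.*

*(b) If $p\to\infty$, $p\delta\to0$ and $k/k_*\to\infty$, then $\Gamma_k\to\infty$ in probability.*

For example, take $d=2$, $N=n^2$, $l=\lceil A\log p\rceil$ and $p=n^a$ with $1/2<a<1$. The threshold is $(pn)^{1/3}$ up to logarithms. On the Cartesian grid of the same size, degrees proportional to $p$ are controlled.

*Proof.* Let $E(v)$ be the set of $t\in[-1,1]$ within distance $v$ of some $\xi_j$. Take $A\ge1$ large.

(a) For a small $c_1=c_1(d)\le1$, (4.7) shows that, outside an event of probability $p^{-2}$, every ball of radius $\sqrt d\,c_1\delta$ about a node contains fewer than $l$ points. Then
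$$X\cap E(c_1\delta)^d\subset\mathcal N.\tag{4.8}$$

Put $b=c_1p\delta/6$ and $D=\lfloor c_2k_*\rfloor$, where $c_2=c_2(d)$ is small, and let $c=c_2/16$. If $D=0$, only $k=0$ occurs. Otherwise $k\le D/8$. Divide $[0,\pi]$ into equal intervals of length $\lambda\in[1/(8dD),1/(4dD)]$. For small $c_2$ we have $\lambda\ge8\pi/p$.

Let $J$ be one of these intervals, and put $M_J=\max_J\sin\ge\lambda/\pi$. By concavity, $\sin\ge M_J/2$ on a subinterval of length $\lambda/2$. Its image under $\cos$ contains $\gtrsim p\lambda$ whole univariate cells. Each has length $\gtrsim M_J/p$ and contains a node. Hence
$$|E(c_1\delta)\cap\cos J|\gtrsim\lambda\min\{b,M_J\}.$$
Call a product of $d$ sets $\cos J$ a *box*, and consider the expected number of points of $X\cap E(c_1\delta)^d$ in a box.

*Case I: $Db<9$.* Here $b\lesssim\lambda$, so each expectation is $\gtrsim N(\lambda b)^d\gtrsim c_2^{-d}\log p$. For small $c_2$, all boxes contain such a point, outside an event of probability $p^{-2}$. Then (4.8) and (2.3) give $\Gamma_k\le2$.

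*Case II: $Db\ge9$.* Here $\lambda\le b$ and $1/p\le b$. For a box meeting $\{\max_i\sigma(x_i)\ge b/2\}$, the expectation is
$$\gtrsim Nb\lambda^{2d-1}\gtrsim c_2^{1-2d}\log p.$$
So all these boxes contain such a point, outside an event of probability $p^{-2}$. Lemma 2.2 gives $|q(x)|\le4\|q\|_{\mathcal N}$ whenever $\max_i\sigma(x_i)\ge b$.

If instead $\sigma(x_i)<b$ for all $i$, then by (2.2) each $x_i$ lies within $3(b+1/p)/p\le c_1\delta$ of a node. Such a cloud point is selected, by (4.8). The total failure probability is at most $2p^{-2}\le1/p$.

(b) By (4.7), $\mathcal N\subset E(C_1\delta)^d$ with probability tending to one, for some $C_1=C_1(d)$. Passing to subsequences, we treat two cases.

Suppose $k\ge p+2$, and take $q=(1-x_1^2)T_p(x_1)$. Its derivative is bounded by $p+2$, so $\|q\|_{\mathcal N}\lesssim p\delta\to0$. Also $|q|\ge1/4$ on a set of volume bounded below. Hence $\|q\|_X\ge1/4$ with probability tending to one.

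Suppose $k<p+2$. Then $k_*=o(p)$, and
$$k_*^{2d-1}=Np\delta/\log p\ge p\delta^{1-d}\ge p^d,$$
so $k_*\ge\sqrt p$. Put $\lambda=\epsilon/k_*$, with a small fixed $\epsilon=\epsilon(d)$. Choose $\lceil1/\lambda\rceil$ disjoint intervals $J_j\subset[\pi/4,3\pi/4]$ of length $\lambda$. Consider the boxes
$$P_j=\cos\big([0,\lambda]^{d-1}\times J_j\big)$$
along an edge of the cube.

Since $p\lambda\to\infty$, the set $P_j\cap E(C_1\delta)^d$ has volume $\lesssim p\delta\lambda^{2d-1}$. For small $\epsilon$ its expected count is at most $\frac18\log p$, so it contains no cloud point with probability at least $p^{-1/4}$.

Let $U$ be the number of these sets that contain no cloud point. Then $\mathbb EU\ge p^{1/4}$. The events are pairwise negatively correlated, because $1-a-a'\le(1-a)(1-a')$. Hence $\operatorname{Var}U\le\mathbb EU$. With probability tending to one, some $P_j$ therefore contains no selected point.

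The core of $P_j$ is the image of $[0,\lambda/2]^{d-1}$ times the middle half of $J_j$. Its expected count is $\gtrsim N\lambda^{2d-1}\asymp(\log p)/(p\delta)$. Since $p\delta\to0$, all cores contain cloud points with probability tending to one.

So some $x\in X$ differs from every selected point by at least $\lambda/4$ in some angle. A product of windows at $x$, of degree $k$ and width $\lambda/4$, gives
$$\Gamma_k\ge2^{-d-2}e^{\epsilon k/(4k_*)}\to\infty.\qquad∎$$

### 4.3 Random Clouds and the Angular Rule

The points missed above lie very close to an edge of the cube. The angular metric magnifies this region and removes the loss.

**Theorem 4.7.** *Use the angular rule.*

*(a) There are $A,c>0$, depending only on $d$, with the following property. For all $N\ge1$, $p\ge2$ and $l\ge A\log p$, with probability at least $1-1/p$,*
$$\Gamma_k\le2^{d+1}\qquad\text{for all }k\le cp.$$

*(b) If $p\to\infty$, $l=o(\log p)$ and $N=lp^d$, then $\Gamma_{\lfloor\kappa p\rfloor}\to\infty$ in probability, for every fixed $\kappa>0$.*

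The main step is a multivariate estimate of Rakhmanov type. Put
$$s(t)=\sigma(t)+1/p,\qquad\Phi(x)=\prod_is(x_i),\qquad H_\tau=\{x\in\Omega:\Phi(x)\ge\tau\}.$$

**Lemma 4.8.** *There are $R\ge2$ and $c>0$, depending only on $d$, with the following property. Let $0<\tau\le2^{-d}$ and $Z\subset\Omega$. Suppose every point of $H_{\tau/R^d}$ lies within angular distance $\pi\sqrt d/p$ of a point of $Z$. Then*
$$\|q\|_{H_\tau}\le2^{d+1}\|q\|_Z\qquad(q\in\mathbb Q_k,\ k\le cp).$$

*Proof.* Let $D=\lfloor p/(4\pi d^{3/2})\rfloor$. For small $c$, either $k=0$, which is trivial, or $D\gtrsim p$ and $k\le D/(d2^{d+3})$.

Normalize so that $\|q\|_{H_\tau}=|q(x^0)|=1$ with $x^0\in H_\tau$, and put $s_i=s(x^0_i)$. Let $Q(x)=q(x)\prod_iw_i(x_i)$, where $w_i$ is the window of degree $D$ and width $s_i/2$ at $x_i^0$.

Take $x\notin H_{\tau/R^d}$. Put $I=\{i:s(x_i)\le s_i/2\}$ and $\Sigma=\sum_{i\in I}s_i$. Some $i$ satisfies $1/p\le s(x_i)<s_i/R$. Hence $I\ne\emptyset$ and $\Sigma\ge R/p$. We claim that
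$$|q(x)|\le\exp(d2^{d+1}k\Sigma).$$

Suppose first that $2^d\Sigma\le1/2$. Consider the points $y$ with $y_i=x_i$ for $i\notin I$ and $\sigma(y_i)\ge2^ds_i$ for $i\in I$. Each satisfies $\Phi(y)\ge\Phi(x^0)$, so $|q(y)|\le1$. Applying (2.4) in each variable of $I$ proves the claim.

If $2^d\Sigma>1/2$, use that $H_\tau$ contains the cube $\{\min_i\sigma(y_i)\ge1/2\}$. Then (2.4) gives $|q(x)|\le e^{dk}$, which again proves the claim.

For $i\in I$ we have $|\theta(x_i)-\theta(x^0_i)|\ge s_i/2$. Therefore, for $R$ large,
$$|Q(x)|\le8^de^{-D\Sigma/2+D\Sigma/4}\le8^de^{-DR/(4p)}<1.$$
So the maximum of $|Q|$ is attained in $H_{\tau/R^d}$. By (2.3), $1\le2\|Q\|_Z\le2^{d+1}\|q\|_Z$. ∎

**Proof of Theorem 4.7.** (a) Each cell lies in the closed angular ball of radius $\pi\sqrt d/(2p)$ about its node. For any $x$ in the cell, both the cell and the ball have expected count $\asymp Np^{-d}\Phi(x)$. Put $\tau=C_2p^d(\log p)/N$, with $C_2=C_2(d)$ large.

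By (4.7), outside an event of probability $p^{-2}$, every cell meeting $H_{\tau/R^d}$ contains a cloud point. The nearest neighbor of its node then lies in the ball. So $Z=\mathcal N$ satisfies the covering hypothesis of Lemma 4.8.

For a cell meeting $\{\Phi\le4^d\tau\}$, the ball has expected count $O(\log p)$. For $A$ large, outside another event of probability $p^{-2}$, all these balls contain fewer than $l$ points. Thus every cloud point with $\Phi\le4^d\tau$ is selected.

If $\tau>2^{-d}$, this gives $\mathcal N=X$, because $\Phi\le2^d$. Otherwise $X\subset\mathcal N\cup H_\tau$, and Lemma 4.8 applies.

(b) First replace $X$ by a uniform Poisson process with mean size $N$. Use the coordinates $u=p\theta$. The nodes lie in $\pi(\mathbb Z+\frac12)^d$, and the intensity on $p[\pi/4,3\pi/4]^d$ is $\asymp l$.

Fix $L\ge2$ and $0<\epsilon<1/(8\sqrt d)$. This region contains $\gtrsim p^d$ disjoint cubes $u^0+[-L,L]^d$ with $u^0\in\pi\mathbb Z^d$. Call such a cube *hiding* if its cloud points consist exactly of:

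- one point within $\epsilon$ of $u^0$;
- $l$ points within $\epsilon$ of each of the $2d$ points $u^0\pm e_i$.

The cubes are hiding independently, each with probability at least $e^{-Cl}=p^{-o(1)}$. So none is hiding with probability at most $\exp(-p^{d-o(1)})$. Conditioning on exactly $N$ points multiplies this by at most $e\sqrt N$. Hence the original cloud has a hiding cube with probability tending to one.

Let $u^0+v$ be any node. Choose $i$ with $|v_i|$ maximal, and put $e=\operatorname{sgn}(v_i)e_i$. Since $|v_i|\ge\pi/2$,
$$\|v\|_2-\|v-e\|_2\ge\frac{2|v_i|-1}{2\|v\|_2}\ge\frac1{2\sqrt d}>2\epsilon.$$
So the central point $z\in X$ of a hiding cube is not selected.

Put $t_i^\pm=\cos((u_i^0\pm1)/p)$ and
$$q(x)=\prod_i\phi_i(x_i)\frac{(x_i-t_i^+)(x_i-t_i^-)}{(z_i-t_i^+)(z_i-t_i^-)},$$
where $\phi_i$ is a peak at $z_i$ of order $3$ and degree $\lfloor\kappa p\rfloor-2$. Then $q(z)=1$.

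With constants depending only on $\kappa$, the $i$-th factor is $O(1/(1+|u_i-u_i^0|))$ everywhere. It is $O(\epsilon)$ on the clusters at $u^0\pm e_i$. Hence $|q|\le C_{\kappa,d}(\epsilon+1/L)$ on $X\setminus\{z\}$. Since $\epsilon$ and $L$ are arbitrary, the claim follows. ∎

### 4.4 Error Bounds for Cross Approximation

Each box is identified with $\Omega$ by an affine map.

**Theorem 4.9.** *Let $0<\varepsilon\le1$, and let $\widehat{\mathcal K}$, of rank $r$, be produced by Algorithms 1 and 2. Then*
$$\max_{X\times Y}|\mathcal K-\widehat{\mathcal K}|\le C_d(1+r)^2\varepsilon$$
*in each of the following situations.*

*(a) In each argument, with the other fixed, $\mathcal K$ is holomorphic and bounded by $1$ on the product of Bernstein ellipses with parameter $\rho>1$. Moreover $p\ge C(d,\rho)\log(2/\varepsilon)$, and one of the following holds:*

- *The clouds are Cartesian grids of any size, with the Euclidean rule and $l=1$.*
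- *The clouds are uniform random samples of any size, with the angular rule and $l\ge A\log p$. In this case the bound holds with probability at least $1-2/p$.*

*(b) $X=G_n^d$, $Y=X+(2+h)(1,\dots,1)$ and $\mathcal K(x,y)=1/\|x-y\|_2$. The Euclidean rule is used with $l=1$, and $p\ge C(d)\sqrt{n\log(n/\varepsilon)}$.*

In (b) the available Bernstein parameter is only $1+O(n^{-1/2})$. The usual estimate for undisplaced Chebyshev nodes therefore decays like $e^{-cp/\sqrt n}$. For the displaced nodes, the proof below gives decay like $ne^{-cp^2/n}$.

The next lemma follows the error splitting of [2].

**Lemma 4.10.** *Let $\Gamma\ge1$. Suppose each $x\in X$ has a functional $L_x$ supported on $\mathcal N_X$, with $\|L_x\|\le\Gamma$ and*
$$|\mathcal K(x,y)-L_x\mathcal K(\cdot,y)|\le\varepsilon\qquad(y\in Y).$$
*Suppose the same holds with the two clouds exchanged. Then $|\mathcal K-\widehat{\mathcal K}|\le3(\Gamma+r)^2\varepsilon$ on $X\times Y$.*

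*Proof.* Put $\mathbf M=\mathcal K(I,J)$. It is invertible if $r\ge1$, since $W(I,J)\ge1$. At termination, Cramer's rule and the Schur complement formula give three bounds:

- The entries of $\mathcal K(\mathcal N_X,J)\mathbf M^{-1}$ and $\mathbf M^{-1}\mathcal K(I,\mathcal N_Y)$ have modulus at most $1$.
- $|\mathcal K-\widehat{\mathcal K}|\le\varepsilon$ on $\mathcal N_X\times\mathcal N_Y$.
- The entries of $\mathbf M^{-1}$ have modulus at most $1/\varepsilon$.

Consequently
$$|\mathcal K(x,y)-L_xL_y\mathcal K|\le(1+\Gamma)\varepsilon,\qquad |L_xL_y(\mathcal K-\widehat{\mathcal K})|\le\Gamma^2\varepsilon.$$
Write $\mathcal K(x,J)=L_x\mathcal K(\cdot,J)+a$ and $\mathcal K(I,y)=L_y\mathcal K(I,\cdot)+a'$. The entries of $a,a'$ have modulus at most $\varepsilon$. Expanding gives
$$|\widehat{\mathcal K}(x,y)-L_xL_y\widehat{\mathcal K}|\le2\Gamma r\varepsilon+r^2\varepsilon.$$
Adding the three estimates proves the lemma. ∎

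**Proof of Theorem 4.9.** (a) Theorems 4.1(a) and 4.7(a) give $\Gamma_k\le C_d$ with $k=\lfloor cp\rfloor$. The truncated Chebyshev series in $\mathbb Q_k$ approximates $\mathcal K(\cdot,y)$ and $\mathcal K(x,\cdot)$ within $C(d,\rho)\rho^{-k}$. So the functionals (2.1) satisfy the hypotheses of Lemma 4.10.

(b) The hypothesis makes $p^2h$ large. We first build univariate functionals. For $t\in\mathcal N_1$, use evaluation at $t$.

For any other $t\in G_n$, Lemma 4.2(i) gives $\sigma(t)\ge ph/\pi$. Put $a=(1-|t|)/8\asymp\sigma(t)^2$. By (2.2), every point of $[t-a,t+a]$ lies within
$$O\big(h+\sigma(t)/p+p^{-2}\big)=O\big(a/(p^2h)\big)$$
of a selected point in this interval.

Rescale the interval to $[-1,1]$. Apply Lemma 2.2 with $d=1$, $b=1/2$ and $D=\lfloor cp^2h\rfloor$. By duality we obtain a functional of norm at most $4$, supported on those selected points, that reproduces the value at $t$ for degree $k=\lfloor D/8\rfloor$. If $f$ is holomorphic and bounded by $M$ on $|z-t|\le2a$, Taylor's theorem bounds the error of this functional on $f$ by $5M2^{-k}$.

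Now vary one coordinate $x_i=t$ over this disc, keeping all other coordinates real and in their boxes. Since $2a\le(y_i-t)/4$, the sum $\sum_j(x_j-y_j)^2$ changes by at most $9/16$ of its value. So $\mathcal K$ is holomorphic there and bounded by $2/h\le n$.

By telescoping, the tensor product of the univariate functionals has norm at most $4^d$ and error at most $5d\,4^{d-1}n2^{-k}$. This is at most $\varepsilon$ when $C(d)$ is large. The same argument applies in $y$, and Lemma 4.10 completes the proof. ∎

## 5 Conclusion

When the error is measured at the data points, nearest-neighbor Chebyshev selection remains effective after its nodes merge. On Cartesian grids, one neighbor per node costs exactly an oversampling factor $\pi/2$, and boundedly many neighbors remove that factor. On random clouds in dimension $d\ge2$, the Euclidean rule misses points near the edges of the cube. The angular rule with order $\log p$ neighbors recovers a degree proportional to $p$.

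Two questions remain open here: the growth of $\Gamma_k$ at $k/p=2/\pi$, and the exact threshold for random clouds when $l$ is bounded.

## Appendix A. Auxiliary Results

**Proof of Lemma 2.1.** We use the classical Dolph–Chebyshev and Fejér kernels. With $j=\lfloor D/\alpha\rfloor+1$, put
$$f_1(v)=\frac{T_D^2(\cos(v/2)\sec(a/2))}{T_D^2(\sec(a/2))},\qquad f_2(v)=\Big(\frac{\sin(jv/2)}{j\sin(v/2)}\Big)^{2\alpha}.$$
Both are even trigonometric polynomials of degree at most $D$. They take values in $[0,1]$ and equal $1$ at $0$.

Since $\sec(a/2)\ge\cosh(a/2)$, we have $f_1(v)\le4e^{-Da}$ for $a\le|v|\le\pi$. Also $f_2(v)\le(\pi/(j|v|))^{2\alpha}$ for $0<|v|\le\pi$.

For $f=f_1,f_2$, the function
$$\frac{f(\theta-\theta_0)+f(\theta+\theta_0)}{1+f(2\theta_0)}$$
is a polynomial in $\cos\theta$ of degree at most $D$. Take these polynomials as $w$ and $\phi$. The stated bounds follow because $\operatorname{dist}(\theta+\theta_0,2\pi\mathbb Z)\ge|\theta-\theta_0|$. ∎

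**Integrals of $\gamma$.** We have
$$\gamma(v)=\frac1v\int_0^{\min\{v,1\}}\frac{t\,dt}{\sqrt{v^2-t^2}},\qquad\int_t^z\frac{dv}{v\sqrt{(v^2-t^2)(z^2-v^2)}}=\frac\pi{2tz}.$$
Fubini's theorem therefore gives
$$\frac2\pi\int_0^z\frac{\gamma(v)\,dv}{\sqrt{z^2-v^2}}=\min\{1,1/z\}.\tag{A.1}$$

Since $\gamma(\cosh u)=1-\tanh u$, differentiation in $u$ verifies that
$$\int_0^{\cosh u}\gamma(v)\,dv=e^{-u}+\arctan(\sinh u),\qquad 4\int_1^{\cosh u}\gamma(v)\sqrt{v^2-1}\,dv=1-e^{-2u}-2u+4\log\cosh u.\tag{A.2}$$
The first expression increases from $1$ to $\pi/2$, and the second is positive for $u>0$. So $\Psi$ is well defined and positive.
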